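# How Much Anonymity Replaces a Trusted Server? Optimal Trade-offs for Private Cross-Silo Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider federated learning (FL) with $N$ silos of $n$ records each, a $d$-dimensional convex Lipschitz loss, and record-level differential privacy (DP) against the server. If the server knows who sends each message, privacy costs $\sqrt d/(\epsilon n\sqrt N)$ in excess risk. With unlimited use of a shuffler, it costs $\sqrt d/(\epsilon nN)$. We ask what happens in between, when only $m$ messages are anonymous. Up to logarithms, the optimal risk is the central DP rate plus
$$\sqrt{\frac{d}{\epsilon^2n^2N+m/(\upsilon^2+1/n)}},$$
where $\upsilon$ measures heterogeneity across silos. Once $m$ exceeds a polylogarithm, this holds for all $m$ with i.i.d. silos, and for $m\lesssim dN/\ln N$ with any $\upsilon$. Thus heterogeneity, which appears in neither endpoint, determines how much anonymity is needed to pass from one to the other. For i.i.d. silos, we reach the central rate with about $n$ times fewer anonymous messages than the existing algorithm, and this count is optimal. Our algorithm privately certifies that silos resemble one another, and then hides each silo's whole update among the others. Its privacy guarantee holds for all data sets. Our lower bounds allow full interaction and messages of any length.

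## 1 Introduction

In cross-silo FL, a patient may trust her own hospital but not the server that coordinates training. Lowy and Razaviyayn (2023) studied this setting under *inter-silo record-level DP* (ISRL-DP). For convex losses, they found that the privacy error is $\sqrt N$ times larger than with a trusted server. They also showed that, for i.i.d. silos, a secure shuffler removes this factor. Gao et al. (2024) later proved that the ISRL-DP rate is unaffected by heterogeneity.

The shuffler is used heavily in that result. The parameters in the proof of Lowy and Razaviyayn's Theorem 5.1 call for at least $\epsilon^2n^2N^2$ anonymous messages, which is quadratic in the number of patients. Each message is a noisy gradient of a *single record*, so the algorithm gains nothing from the hospital being trusted.

**Why is a silo hard to hide?** One would like a hospital to summarize all its records in each anonymous message. But the DP adversary may know the hospital's other $n-1$ records, and these can identify the sender of an accurate summary. Accordingly, Lowy and Razaviyayn's amplification theorem for shuffling whole silos assumes a per-round privacy parameter of at most $1/n$. Such a message is about as noisy as a private report of one record.

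**Problem setup:** Silo $i\in[N]$ holds $X_i\sim\mathcal D_i^n$, independently of the other silos. Let
$$F_i(w)=\mathbb E_{x\sim\mathcal D_i}f(w,x),\qquad F=\frac1N\sum_{i=1}^NF_i,\qquad F^*=\min_{w\in\mathcal W}F(w).$$
The excess risk of an output $\hat w$ is $\mathbb EF(\hat w)-F^*$. Silos may send any number of *signed* messages, whose senders the server sees. They may also send a total of $m$ *anonymous* messages through a shuffler.

> **Question 1.** What is the smallest excess risk achievable with $m$ anonymous messages?
>
> **Question 2.** Does similarity between silos make anonymity more useful, even though privacy must hold for every data set?

**Contributions:** First, we answer Question 1 for i.i.d. silos, with bounds that match up to logarithms (Section 2). The main new tool is a *crowd test*. It lets a message carry $n$ times more information than the $1/n$ restriction permits, while retaining full privacy amplification.

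Second, we answer Question 2 affirmatively (Section 3). Let $h:=\upsilon^2+1/n$. In the denominator of the squared risk, all of a silo's signed messages together contribute $\epsilon^2n^2$, and each anonymous message contributes $1/h$. No protocol improves on this while $m\lesssim dN/\ln N$.

Third, we show that this range is sharp up to logarithms for linear losses. For general convex losses with strongly heterogeneous silos, the case $m\gg dN$ remains open.

| Silo data | No gain over ISRL-DP for $m$ below | $m$ necessary and sufficient for the central rate |
|---|---|---|
| i.i.d. | $\epsilon^2nN$ | $\min\{\epsilon^2nN^2,\ dN\}$ |
| heterogeneous, $d\ge h\epsilon^2n^2N$ | $h\epsilon^2n^2N$ | $h\epsilon^2n^2N^2$ |

*Table 1. Logarithms are omitted. Necessity assumes that the central rate is well below both $1$ and the ISRL-DP rate.*

The closest earlier work on message complexity is that of Asi et al. (2024), who treat one-round mean estimation with one record per user. Appendix A discusses it and credits the techniques we borrow.

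### 1.1 Preliminaries

**Differential Privacy:** Two distributions $P,Q$ are *$(\epsilon,\delta)$-indistinguishable* if $P(S)\le e^\epsilon Q(S)+\delta$ and $Q(S)\le e^\epsilon P(S)+\delta$ for all events $S$. Data sets are *adjacent* if they differ in one record of one silo. The *transcript* $Z$ is everything the server sees (Appendix B).

**Definition 1.1.** An *$(\epsilon,\delta;m)$-protocol* has $(\epsilon,\delta)$-indistinguishable transcripts on all adjacent data sets. On every data set, it sends at most $m$ anonymous messages in expectation.

The case $m=0$ is ISRL-DP, and $m=\infty$ is interactive shuffle DP.

**Notation and Assumptions:** Norms are Euclidean, and $\Pi_{\mathcal W}$ is the projection onto $\mathcal W$. The symbols $C,C_0,C_1,C_2$ denote sufficiently large absolute constants, and $\lesssim$ hides an absolute constant. Let $\ell=\lceil C_0\ln(ndN/\delta)\rceil$. A tilde hides powers of $\ell$.

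**Assumption 1.2.**

1. $\mathcal W\subset\mathbb R^d$ is closed and convex, with diameter at most $1$.
2. Each $f(\cdot,x)$ is convex and $1$-Lipschitz.
3. Each $F_i-F$ is $\upsilon$-Lipschitz on $\mathcal W$, for a known $\upsilon\in[0,2]$.
4. $N\ge8$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$.

For Lipschitz constant $L$ and diameter $D$, multiply risks by $LD$ and replace $\upsilon$ by $\upsilon/L$. Smoothness is not assumed. Part 3 holds with $\upsilon=0$ for i.i.d. silos and with $\upsilon=2$ always. It is never used to prove privacy.

We write the central DP rate (Bassily et al., 2019) as
$$\alpha_c:=\frac1{\sqrt{nN}}+\frac{\sqrt d}{\epsilon nN}.$$
Gao et al. (2024) give an $(\epsilon,\delta;0)$-protocol for convex Lipschitz losses and arbitrary $\mathcal D_i$, with excess risk
$$\widetilde{\mathcal O}\Big(\frac1{\sqrt{nN}}+\frac{\sqrt d}{\epsilon n\sqrt N}\Big).\tag{1}$$

## 2 Anonymous Messages with Homogeneous Silo Data

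### 2.1 Upper Bounds via Anonymous Prox-SGD

A *draw* is one anonymous message from a uniformly random silo $I$. A shuffler can implement a draw with fewer than four messages in expectation (Appendix B).

Suppose that silo $i$ holds a vector $v_i$ that moves by at most $\Delta$ when one record changes. If all the $v_i$ are within distance $r$, then noise of scale about $r$ hides the sender. A draw then has privacy parameter about $\Delta/(rN)$. For i.i.d. silos, we can hope for $\Delta\approx1/n$ and $r\approx1/\sqrt n$.

Privacy cannot depend on that hope. Nor can we afford to publish an accurate center and clip to it, since that takes about $d$ draws and the whole budget may be smaller. Algorithm 1 instead certifies that a crowd exists without locating it, using polylogarithmically many draws.

**Algorithm 1: Crowd$(v_1,\dots,v_N;r)$**

1. The server posts $B=500\ell$ independent vectors $b_j\sim\mathcal N(0,\mathbf I_d)$. They define the unit-norm features
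$$\Phi(v)=B^{-1/2}\big(\cos(\langle b_j,v\rangle/r),\ \sin(\langle b_j,v\rangle/r)\big)_{j\le B}.$$
2. Make $q=C_1\ell^2$ draws, in each of which the sender posts $\Phi(v_I)+\mathcal N(0,64\ell\,\mathbf I_{2B})$. Let $\hat\phi$ be their average. **Fail** if $\|\hat\phi\|<0.99$.
3. Silo $i$ privately sets $a_i=1/2$ if $\|\Phi(v_i)-\hat\phi\|\le0.3$, and $a_i=0$ if this distance is at least $0.4$. It interpolates linearly in between.
4. Make $\ell$ draws. In each, the sender posts $v_I+\mathcal N(0,\sigma^2\mathbf I_d)$ with probability $a_I$, where $\sigma=4r\sqrt\ell$. Otherwise it posts $\bot$.
5. Return the first vector posted in step 4, or **fail** if there is none.

A subgradient method needs about $1/\alpha^2$ steps to reach risk $\alpha$, which can exceed our budget. We therefore let each silo take a proximal step on its local loss.

**Algorithm 2: Anonymous Prox-SGD** (parameters in Appendix C.1)

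Each silo forms $K$ disjoint batches of its records. Start at any point of $\mathcal W$. In phase $k=1,\dots,K$:

1. Let $\hat F_i$ be the average loss on silo $i$'s $k$-th batch, and set
$$p_i(w)=\arg\min_{u\in\mathcal W}\Big\{\hat F_i(u)+\frac{\|u-w\|^2}{2\eta_k}\Big\},\qquad v_i(w)=\frac{w-p_i(w)}{\eta_k}.$$
2. Let $w_1$ be the current point. For $t=1,\dots,T$, compute
$$y_t=\mathrm{Crowd}(v_1(w_t),\dots,v_N(w_t);r),\qquad w_{t+1}=\Pi_{\mathcal W}(w_t-s_ky_t).$$
3. Move to $\Pi_{\mathcal W}\big(\frac1T\sum_{t=1}^T(w_t-\eta_ky_t)\big)$.

Output the final point. If any call fails, stop and output the initial point.

**Theorem 2.1.** *Let $m\ge C\ell^4$. Algorithm 2 is an $(\epsilon,\delta;m)$-protocol, and for i.i.d. silos,*
$$\mathbb EF(\hat w)-F^*=\widetilde{\mathcal O}\Big(\alpha_c+\sqrt{\frac d{nm}}\Big).$$

In particular, $\widetilde{\mathcal O}(1+\min\{\epsilon^2nN^2,dN\})$ anonymous messages suffice for the central rate. Privacy also survives if a quarter of the silos share their views with the server (Remark C.3).

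### 2.2 Lower Bounds

Our lower bounds assume $\delta\le\epsilon^2/d$. This follows from $\delta\le(nN)^{-2}$ whenever $\alpha_c\le1$.

**Theorem 2.2.** *Let $\delta\le\epsilon^2/d$. There is a linear loss such that every $(\epsilon,\delta;m)$-protocol has, on some i.i.d. instance,*
$$\mathbb EF(\hat w)-F^*\gtrsim\min\Big\{1,\ \alpha_c+\sqrt{\frac d{\epsilon^2n^2N+nm\ln N}}\Big\}.$$

So the better of Algorithm 2 and (1) is optimal up to logarithms. Nothing more is gained by combining signed and anonymous messages.

The proof, in Appendix D, reveals the sender of every anonymous message. This destroys privacy, but adds at most $m\ln N$ nats of information. In return, the silos become conditionally independent given the transcript, so their contributions to its Fisher information add up.

## 3 Anonymous Messages with Heterogeneous Silo Data

Heterogeneity widens the crowd to radius about $\sqrt h$, where $h=\upsilon^2+1/n$. We run the same algorithm with this radius.

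**Theorem 3.1.** *Let $m\ge C\ell^4$. Algorithm 2 is an $(\epsilon,\delta;m)$-protocol, and under Assumption 1.2,*
$$\mathbb EF(\hat w)-F^*\lesssim\ell^3\sqrt{\frac{hd}m}+\ell\sqrt{\frac hN}+\ell^{7/2}\frac{\sqrt d}{\epsilon nN}.$$

Theorem 2.1 is the case $\upsilon=0$. One might hope to avoid the dependence on $\upsilon$, for example by learning each silo's offset through signed messages and then subtracting it. The next result rules this out.

**Theorem 3.2.** *Let $\upsilon>0$, $\delta\le\epsilon^2/d$ and $m\le10^{-5}dN/\ln N$. For the loss of Theorem 2.2, every $(\epsilon,\delta;m)$-protocol has, on some instance satisfying Assumption 1.2,*
$$\mathbb EF(\hat w)-F^*\gtrsim\min\Big\{1,\ \sqrt{\frac d{\epsilon^2n^2N+m\ln^2N/\upsilon^2}}\Big\}.$$

The proof gives each silo a hidden Gaussian offset. A logarithmic Sobolev inequality turns record-level privacy into a bound on the information revealed about these offsets. We then apply the argument of Section 2.2 to the offsets in place of the records.

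**Corollary 3.3 (The trade-off).** *Let $\delta\le\epsilon^2/d$ and $m\ge C\ell^4$. Suppose that $m\le10^{-5}dN/\ln N$, or that $\upsilon^2\le1/n+d/(\epsilon^2n^2N)$. Then the minimax excess risk of $(\epsilon,\delta;m)$-protocols under Assumption 1.2 is*
$$\widetilde\Theta\Big(\min\Big\{1,\ \frac1{\sqrt{nN}}+\frac{\sqrt d}{\epsilon nN}+\sqrt{\frac d{\epsilon^2n^2N+m/(\upsilon^2+1/n)}}\Big\}\Big).$$

At about $dN$ messages, secure summation of all coordinates becomes affordable, and it does not need silos to resemble one another. The following standard construction shows that Theorem 3.2 cannot hold for all $m$.

**Proposition 3.4.** *For $f(w,x)=\langle w,x\rangle$ with $\|x\|\le1$, there is an $(\epsilon,\delta;CdN\ell)$-protocol with excess risk $\widetilde{\mathcal O}(\alpha_c)$ for arbitrary $\mathcal D_i$.*

## 4 Concluding Remarks and Open Questions

The amount of anonymity needed to replace a trusted server depends on how alike the silos are. Between identical and arbitrary silos, the value of an anonymous message changes by a factor of $n$.

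Three questions remain. What is the optimal risk for nonlinear losses in the range not covered by Corollary 3.3? What happens if heterogeneity is bounded only on average, so that a few silos lie far outside the crowd? Can the crowd test tolerate parties who deviate from the protocol? Our constants and logarithmic factors are large, and we make no claim that Algorithm 2 is practical as stated.

## References

- Aras, Lee, Pananjady, Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT 2019.
- Asi, Feldman, Nelson, Nguyen, Talwar, Zhou. Private vector mean estimation in the shuffle model: Optimal rates require many messages. arXiv:2404.10201, 2024.
- Balle, Bell, Gascón, Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.
- Balle, Bell, Gascón, Nissim. Private summation in the multi-message shuffle model. CCS 2020.
- Balog, Tolstikhin, Schölkopf. Differentially private database release via kernel mean embeddings. ICML 2018.
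- Barnes, Özgür. Fisher information and mutual information constraints. ISIT 2021.
- Bassily, Feldman, Talwar, Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS 2019.
- Bun, Drechsler, Gaboardi, McMillan, Sarathy. Controlling privacy loss in sampling schemes: An analysis of stratified and cluster sampling. FORC 2022.
- Cai, Chakraborty, Vuursteen. Optimal federated learning for functional mean estimation under heterogeneous privacy constraints. arXiv:2412.18992, 2024.
- Cai, Wang, Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv preprint, 2023.
- Cheu, Joseph, Mao, Peng. Shuffle private stochastic convex optimization. ICLR 2022.
- Duchi, Rogers. Lower bounds for locally private estimation via communication complexity. COLT 2019.
- Dwork, Lei. Differential privacy and robust statistics. STOC 2009.
- Dwork, Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
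- Feldman, Koren, Talwar. Private stochastic convex optimization: Optimal rates in linear time. STOC 2020.
- Feldman, McMillan, Talwar. Hiding among the clones. FOCS 2021.
- Gao, Lowy, Zhou, Wright. Private heterogeneous federated learning without a trusted server revisited. ICML 2024.
- Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- Hardt, Recht, Singer. Train faster, generalize better. ICML 2016.
- Hasırcıoğlu, Gündüz. Privacy amplification via random participation in federated learning. arXiv:2205.01556, 2022.
- Ishai, Kushilevitz, Ostrovsky, Sahai. Cryptography from anonymity. FOCS 2006.
- Levy, Sun, Amin, Kale, Kulesza, Mohri, Suresh. Learning with user-level privacy. NeurIPS 2021.
- Lowy, Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. ICLR 2023; arXiv:2106.09779.
- McGregor, Mironov, Pitassi, Reingold, Talwar, Vadhan. The limits of two-party differential privacy. FOCS 2010.
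- Rahimi, Recht. Random features for large-scale kernel machines. NeurIPS 2007.
- Tsfadia, Cohen, Kaplan, Mansour, Stemmer. FriendlyCore: Practical differentially private aggregation. ICML 2022.
- Wang, Wang, Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. COLT 2017.

# Appendix

## A Discussion of Related Work

**Message complexity of shuffle DP:** For one-round mean estimation with $n=1$, Asi et al. (2024) show that $\widetilde{\mathcal O}(\min\{N\epsilon^2,d\})$ messages per user suffice for central accuracy. They prove a matching lower bound for unbiased or summation protocols, by enumerating which messages a user could have sent. Our entropy bound on the senders is an analogue of that enumeration. Treating each record as a user in their protocol gives $\widetilde{\mathcal O}(\min\{\epsilon^2n^2N^2,dnN\})$ messages in total. Our count for i.i.d. silos is $n$ times smaller and covers all convex Lipschitz losses. Cheu et al. (2022) study shuffle DP convex optimization with $n=1$ and no message budget.

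**Amplification for groups of records:** Bun et al. (2022) show that cluster sampling gives little amplification when clusters are distinguishable. Hasırcıoğlu and Gündüz (2022) find that amplification by random client participation fades as local data sets grow. Our results quantify this obstacle for arbitrary protocols, and show how far a private test can overcome it.

**Algorithmic techniques:** Lemma C.1 follows the blanket and clone arguments of Balle et al. (2019) and Feldman et al. (2021). With a trusted curator, testing that data are well behaved before using less noise goes back to Dwork and Lei (2009), and our soft filter resembles that of Tsfadia et al. (2022). Levy et al. (2021) exploit concentration of per-user averages. The features are those of Rahimi and Recht (2007), which Balog et al. (2018) used for private data release. Algorithm 2 draws on minibatch proximal steps (Wang et al., 2017), stability of SGD (Hardt et al., 2016) and localization (Feldman et al., 2020).

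**Lower bound techniques:** McGregor et al. (2010) bounded information cost by privacy, and Duchi and Rogers (2019) applied this idea to interactive local DP. Lemma D.2(a) is a score attack (Cai et al., 2023); Cai et al. (2024) use related Fisher information bounds in FL. The comparisons between Fisher and mutual information follow Barnes and Özgür (2021) and Aras et al. (2019).

## B Rigorous Definition of the Model

In each round, the server first posts a message and any fresh coins it uses. Each silo then posts a signed message and gives the shuffler a finite, possibly empty, multiset of anonymous messages. Both may depend on its data, its private coins and everything posted so far. The shuffler posts all anonymous messages in uniformly random order.

The server stops after an almost surely finite number of rounds and posts $\hat w$. The transcript $Z$ is everything posted. The coins of different parties are independent, and all parties follow the protocol.

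**Implementing a draw.** Each silo independently sends a blank anonymous token with probability $1/N$. This is repeated until exactly one token appears, and its sender then sends the message anonymously. The sender is uniform and independent of the token counts, the data and the past. Each trial uses one token in expectation and succeeds with probability $(1-1/N)^{N-1}\ge1/e$. A draw therefore costs at most $e+1<4$ messages in expectation. Token counts do not depend on the data, so we omit them below.

**Lemma B.1.** *Let $Z^+$ be $Z$ with the sender attached to every anonymous message. Let $V_i$ contain silo $i$'s data and coins, and possibly further variables. If $V_1,\dots,V_N$ are independent of each other and of the server's and shuffler's coins, then they are conditionally independent given $Z^+$.*

*Proof.* Induct on rounds. Given the past of $Z^+$, silo $i$'s submission is a function of $V_i$. The next part of $Z^+$ determines all submissions, and otherwise depends only on fresh coins of the server and shuffler. Conditioning independent variables on a separate function of each preserves independence. Finally, the stopping time is determined by the transcript. ∎

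## C Proofs of Theorems 2.1 and 3.1

### C.1 Parameters

Set $K=\min\{n,\ell\}$, batch size $n'=\lfloor n/K\rfloor\ge n/(2\ell)$, and $\Delta=2/n'$. Let
$$T=\min\Big\{\Big\lfloor\frac m{8C_1\ell^3}\Big\rfloor,\ \ell dN\Big\},\qquad r=800\Big(\upsilon+21\sqrt{\frac\ell{n'}}\Big)+\frac{C_2\ell^2\Delta\sqrt T}{\epsilon N}.$$
With $\sigma=4r\sqrt\ell$, $\alpha=\sigma\sqrt{d/T}$ and $D_k=2^{1-k}$, take
$$s_k=\frac{D_k}{\alpha T},\qquad\eta_k=D_k\min\Big\{\frac\alpha{r^2},\frac1{2\alpha}\Big\}.$$
The assumption on $m$ gives $\ell\le T\le\ell dN$. Since $s_k/\eta_k=\max\{1/(16\ell d),\,2/T\}$, we have
$$s_k\le\eta_k,\qquad 2s_kT/N\le\eta_k,\qquad s_k\ell\le2\eta_k.\tag{2}$$
The algorithm makes at most $G:=KT(q+\ell)\le2C_1\ell^3T$ draws. Hence it sends at most $m$ anonymous messages in expectation.

### C.2 Hiding in a Crowd

A list $(v_i,a_i)_{i\le N}$ of vectors and weights defines a random message. Choose $I$ uniformly, and send $\mathcal N(v_I,16\rho^2\ell\,\mathbf I)$ with probability $a_I$ and $\bot$ otherwise.

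**Lemma C.1.** *Suppose two lists agree except at index $1$, where $\|v_1-v_1'\|\le\lambda\rho$ and $|a_1-a_1'|\le\lambda$ for some $\lambda\le1$. Assume that:*

1. *either all weights equal $1$, or all lie in $[0,1/2]$;*
2. *at least $N/4$ indices $j\ne1$ have $a_j\ge1/2$;*
3. *all vectors of positive weight, from both lists, are within distance $\rho$ of each other.*

*Then the two messages are $(180\lambda/N,\ 2Ne^{-\ell})$-indistinguishable.*

*Proof.* If $a_1=a_1'=0$, the two laws are equal. Otherwise, $v_1$ and $v_1'$ are within $2\rho$ of every vector of positive weight.

Let $g_v$ be the density of $\mathcal N(v,\varsigma^2\mathbf I)$, where $\varsigma=4\rho\sqrt\ell$. Call $y$ *typical* if
$$|\ln(g_v(y)/g_{v_1}(y))|\le\|v-v_1\|/\rho$$
for $v=v_1'$ and for every $v_j$ in condition 2. The logarithm equals $\langle y-(v+v_1)/2,\ v-v_1\rangle/\varsigma^2$. Suppose $y\sim g_u$, where $u$ has positive weight. Except with probability $2e^{-\ell}$, the logarithm has absolute value at most
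$$\|v-v_1\|\,\frac{\varsigma\sqrt{2\ell}+2\rho}{\varsigma^2}\le\frac{\|v-v_1\|}\rho.$$
So each law gives atypical vectors probability at most $2Ne^{-\ell}$.

At a typical $y$, the two densities differ by at most
$$\frac{\lambda+(e^\lambda-1)}N\,g_{v_1}(y)\le\frac{3\lambda}Ng_{v_1}(y).$$
By condition 2, both are at least $g_{v_1}(y)/(8e^2)$. Their ratio is therefore at most $1+24e^2\lambda/N\le e^{180\lambda/N}$. The two probabilities of $\bot$ are either both zero, or both at least $1/2$ and within $\lambda/N$ of each other. ∎

### C.3 The Crowd Test

Fix a set of at most $N+1$ vectors before $\Phi$ is sampled. Except with probability $2(N+1)^2e^{-\ell}$, every pair in the set satisfies
$$\|\Phi(v)-\Phi(v')\|\le\frac{2\|v-v'\|}r,\qquad\|v-v'\|>r\ \Rightarrow\ \|\Phi(v)-\Phi(v')\|>0.8.\tag{3}$$
For the first claim, $\|\Phi(v)-\Phi(v')\|^2\le\sum_j\langle b_j,v-v'\rangle^2/(Br^2)$, and $\mathbb P(\chi^2_B>4B)\le e^{-\ell}$. For the second, $\langle\Phi(v),\Phi(v')\rangle$ averages $B$ independent variables in $[-1,1]$ with mean $\exp(-\|v-v'\|^2/(2r^2))<0.61$. By Hoeffding's inequality, it is below $0.68$ except with probability $e^{-0.07^2B/2}\le e^{-\ell}$.

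Next let $\phi=\frac1N\sum_i\Phi(v_i)$. By McDiarmid's inequality for the sampling error and Gaussian concentration for the noise, except with probability $2e^{-\ell}$,
$$\|\hat\phi-\phi\|\le\frac{1+\sqrt{2\ell}}{\sqrt q}+8\sqrt{\frac\ell q}\big(\sqrt{2B}+\sqrt{2\ell}\big)\le0.005.\tag{4}$$
The last inequality fixes $C_1$.

**Lemma C.2.** *Suppose (3) and (4) hold.*

*(a) If the test in step 2 passes, then at least $0.65N$ silos have weight $1/2$. Any two vectors covered by (3) that receive positive weight are within distance $r$.*

*(b) If all $\|v_i-v_j\|\le r/400$, then the test passes and every weight is $1/2$.*

*Proof.* (a) Here $\|\phi\|\ge0.985$, so
$$\frac1N\sum_i\|\Phi(v_i)-\phi\|^2=1-\|\phi\|^2\le0.03.$$
By Markov's inequality, at most a fraction $0.03/0.295^2<0.35$ of the features lie farther than $0.295$ from $\phi$. The others lie within $0.3$ of $\hat\phi$. Features of positive weight are within $0.8$ of each other, so (3) gives the second claim.

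(b) By (3), all features are within $0.005$ of each other, and hence within $0.01$ of $\hat\phi$. They have norm $1$, so $\|\hat\phi\|\ge0.99$. ∎

### C.4 Privacy

We use two standard facts about proximal maps with parameter $\eta$.

- **(P1)** They are nonexpansive.
- **(P2)** If two convex functions differ by a $c$-Lipschitz function, their proximal points $p,p'$ at any $w$ are within $\eta c$.

For (P2), add the two strong convexity inequalities to get $\|p-p'\|^2/\eta\le c\|p-p'\|$. In particular, replacing one record moves $v_i(w)$ by at most $\Delta$. Also, $\|p_i(w)-w\|\le\eta$ for $w\in\mathcal W$.

Fix arbitrary adjacent data sets $\mathbf X,\mathbf X'$, differing without loss of generality in silo $1$. The transcript before a call to Crowd determines the vectors $v_1,\dots,v_N,v_1'$. *Halt* both runs as soon as (3) fails for these vectors, or (4) fails with $\phi$ computed from $\mathbf X$. For this fixed pair of data sets, halting is a function of the transcript. Under $\mathbf X$, it has probability at most
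$$\beta:=KT\big(2(N+1)^2+2\big)e^{-\ell}.$$

Given any history that has not halted, Lemma C.1 applies to the next draw.

- In step 2, take all weights equal to $1$, with $\rho=2$ and $\lambda=\Delta/r$.
- In step 4, take $\rho=r$ and $\lambda=10\Delta/r\le1$. The weight is $5$-Lipschitz in the feature, so (3) gives $|a_1-a_1'|\le\lambda$. Lemma C.2(a) gives conditions 2 and 3.

Thus each draw is $(\epsilon',2Ne^{-\ell})$-indistinguishable, where
$$\epsilon'=\frac{1800\Delta}{rN}\le\frac{1800\,\epsilon}{C_2\ell^2\sqrt T}.$$
By advanced composition (Dwork and Roth, 2014, Theorem 3.20), the halted transcripts are indistinguishable with parameters
$$\epsilon'\sqrt{2G\ell}+G\epsilon'(e^{\epsilon'}-1)\le\epsilon\qquad\text{and}\qquad\delta':=(2NG+1)e^{-\ell},$$
for $C_2$ large enough. For any event $S$, it follows that
$$\mathbb P_{\mathbf X}(S)\le\mathbb P_{\mathbf X}(S,\text{ no halt})+\beta\le e^\epsilon\,\mathbb P_{\mathbf X'}(S)+\delta'+\beta.$$
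Since $T\le\ell dN$, we have $\delta'+\beta\le\delta$ for $C_0$ large enough. Exchanging $\mathbf X$ and $\mathbf X'$ completes the privacy proof.

### C.5 Excess Risk

We first analyze an *ideal run*, in which $y_t=v_{I_t}(w_t)+\xi_t$. Here the $I_t$ are uniform and $\xi_t\sim\mathcal N(0,\sigma^2\mathbf I_d)$, all independent of each other and of the data.

Fix a phase and write $s,\eta$ for its parameters. Let $p^*$ be the proximal map of $F$ over $\mathcal W$. We use the usual stability bound, which follows by exchanging a record with an independent copy:

- **(S)** Suppose $p$ is computed from silo $i$'s batch and independent randomness, and moves by at most $c$ when one record is replaced. Then $\mathbb E[F_i(p)-\hat F_i(p)]\le c$.

**Step 1: The silos stay in a crowd.** Let $H_{i,t}=\|p_i(w_t)-p^*(w_t)\|/\eta$. We claim that
$$\mathbb P(H_{i,t}>r/800)\le2e^{-\ell}.\tag{5}$$

First fix $w$. Let $p_i^\circ$ minimize $\Psi(u)=F_i(u)+\|u-w\|^2/(2\eta)$ over $\mathcal W$. By (S) and the optimality of $p_i(w)$,
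$$\mathbb E\Psi(p_i(w))\le\Psi(p_i^\circ)+\eta\Delta.$$
Strong convexity gives $\mathbb E\|p_i(w)-p_i^\circ\|^2\le4\eta^2/n'$. By (P2), $\|p_i^\circ-p^*(w)\|\le\eta\upsilon$. Hence
$$\mathbb E\|p_i(w)-p^*(w)\|\le\eta\big(\upsilon+2/\sqrt{n'}\big).\tag{6}$$

The iterate $w_t$ depends on the batch, so (6) does not apply to it directly. By a Chernoff bound, silo $i$ is selected at most $2T/N+\ell$ times in the phase, except with probability $e^{-\ell}$. Condition on such a schedule, and on all other randomness except silo $i$'s current batch.

Since $s\le\eta$, each map
$$w\mapsto w-sv_j(w)=(1-s/\eta)w+(s/\eta)p_j(w)$$
is nonexpansive. Replacing one record of the batch therefore moves $w_t$ by at most $s\Delta$ per selection of silo $i$. By (2), the total is at most $3\eta\Delta$.

Let $\bar w\in\mathcal W$ be the conditional mean of $w_t$. The Efron–Stein inequality, summed over coordinates, gives $\mathbb E\|w_t-\bar w\|^2\le18\eta^2/n'$. Applying (6) at $\bar w$, and then (P1), yields
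$$\mathbb EH_{i,t}\le\upsilon+11/\sqrt{n'}.$$
Moreover, one record changes $H_{i,t}$ by at most $\Delta+2\cdot3\Delta=7\Delta$. By McDiarmid's inequality, $H_{i,t}\le\upsilon+21\sqrt{\ell/n'}$ except with probability $e^{-\ell}$. This proves (5).

As $H_{i,t}\le2$ always, we also get $\mathbb EH_{I_t,t}\le r/800+4Ne^{-\ell}\le r$.

**Step 2: One phase.** Let $u_k\in\mathcal W$ be determined by earlier phases, with $\mathbb E\|w_1-u_k\|^2\le D_k^2$. For $k=1$, take a minimizer of $F$.

Write $z_t=p_{I_t}(w_t)$ and $v=v_{I_t}(w_t)$, so that $w_t=z_t+\eta v$. The optimality condition for $z_t$ gives
$$\langle v,w_t-u_k\rangle\ge\hat F_{I_t}(z_t)-\hat F_{I_t}(u_k)+\eta\|v\|^2.$$
Since $s\le\eta$, the last term absorbs $s^2\|v\|^2$ when we expand the update. Thus
$$\mathbb E\|w_{t+1}-u_k\|^2\le\mathbb E\|w_t-u_k\|^2-2s\,\mathbb E[\hat F_{I_t}(z_t)-\hat F_{I_t}(u_k)]+s^2\sigma^2d.$$
The batches are fresh, so $\mathbb E\hat F_{I_t}(u_k)=\mathbb EF(u_k)$. Summing over $t$,
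$$\frac1T\sum_t\mathbb E\hat F_{I_t}(z_t)-\mathbb EF(u_k)\le\frac{D_k^2}{2sT}+\frac{s\sigma^2d}2=D_k\alpha.\tag{7}$$

We now replace $\hat F_{I_t}$ by $F$. Let $\nu_t$ count the earlier selections of silo $I_t$ in this phase, so that $\mathbb E\nu_t\le T/N$. Given the schedule, one record of that silo moves $z_t$ by at most $\eta\Delta+s\Delta\nu_t$. By (S) and (2),
$$\mathbb E[F_{I_t}(z_t)-\hat F_{I_t}(z_t)]\le2\eta\Delta.$$
Next, $I_t$ is independent of $w_t$, so $\mathbb E[(F-F_{I_t})(p^*(w_t))]=0$. Assumption 1.2 then gives
$$\mathbb E[F(z_t)-F_{I_t}(z_t)]\le\upsilon\eta\,\mathbb EH_{I_t,t}\le\upsilon\eta r.$$
These two errors total at most $\eta r^2\le D_k\alpha$. Define $u_{k+1}=\frac1T\sum_tz_t\in\mathcal W$. By (7) and convexity,
$$\mathbb EF(u_{k+1})-\mathbb EF(u_k)\le2D_k\alpha.\tag{8}$$

Finally, $w_t-\eta y_t=z_t-\eta\xi_t$. The phase therefore ends at a point whose mean squared distance from $u_{k+1}$ is at most
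$$\eta^2\sigma^2d/T=\eta^2\alpha^2\le D_{k+1}^2.$$
This is the hypothesis needed for the next phase.

**Step 3: All phases.** Summing (8) and using Lipschitz continuity, the ideal run has excess risk at most $4\alpha+\eta_K\alpha$. If $n\ge\ell$, then $\eta_K\alpha\le2^{-\ell}\le1/(nN)$. If $n<\ell$, then $r\ge1$, so $\eta_K\alpha\le\min\{\alpha^2,1/2\}\le\alpha$.

**Step 4: The real run.** If all $H_{i,t}\le r/800$, the inputs to Crowd are within $r/400$ of each other. By Lemma C.2(b), its output then has the ideal law, unless (3) or (4) fails or all $\ell$ messages are $\bot$. By (5), the real and ideal runs can be coupled to agree except with probability
$$\beta+KT(2^{-\ell}+2Ne^{-\ell})\le1/(nN).$$
The excess loss never exceeds $1$. So the real run has excess risk at most $5\alpha+2/(nN)$.

Since $r\lesssim\ell\sqrt h+\ell^3\sqrt T/(\epsilon nN)$,
$$\alpha\lesssim\ell^{3/2}\sqrt{\frac{hd}T}+\ell^{7/2}\frac{\sqrt d}{\epsilon nN}.$$
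Substituting $T$ proves Theorem 3.1, and hence Theorem 2.1. ∎

**Remark C.3 (Collusion).** Suppose at most $N/4$ silos other than silo $1$ follow the protocol but reveal their data and coins. A draw from one of them becomes a separate, labeled outcome, with the same law under $\mathbf X$ and $\mathbf X'$. At least $0.65N-1-N/4\ge N/4$ other silos still satisfy condition 2 of Lemma C.1. In step 4, an unlabeled $\bot$ has probability at least $3/8$. The privacy proof therefore holds with the same constants.

## D Proofs of Theorems 2.2 and 3.2

Let $\mathcal W$ be the ball of radius $1/2$ about the origin. Let $f(w,x)=-\langle w,x\rangle/\sqrt d$ for $x\in\{\pm1\}^d$. If $\mu$ is the average of the silos' population means and $o=2\hat w$, then $\|o\|\le1$ and
$$F(\hat w)-F^*=\frac{\|\mu\|-\langle o,\mu\rangle}{2\sqrt d}.\tag{9}$$

For $u\in\mathbb R^d$, let $P_u$ be the product law on $\{\pm1\}^d$ with mean $\frac12\sin u$, taken coordinatewise. Its score $\nabla_u\ln P_u(x)$ has coordinates $x_c\cos u_c/(2+x_c\sin u_c)$. These are independent, centered and bounded by $1$ in absolute value.

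We use two models with parameter $\theta\in\mathbb R^d$.

- In the *i.i.d. model*, every record has law $P_\theta$. The score $S$ is the sum of the record scores.
- In the *offset model*, we draw $U_i\sim\mathcal N(\theta,\omega^2\mathbf I_d)$ independently and set $\mathcal D_i=P_{U_i}$. The score is $S=\sum_i(U_i-\theta)/\omega^2$.

In either model, let $J(\theta)=\mathbb E_\theta\|\mathbb E_\theta[S\mid Z]\|^2$. This is the trace of the transcript's Fisher information.

### D.1 Three Lemmas

**Lemma D.1.** *Suppose $J(\theta)\le J$ for all $\theta$. Let $\tau=\min\{1,\frac12\sqrt{d/J}\}$, and let $\theta$ be uniform on $[-\tau,\tau]^d$. Then*
$$\mathbb E[\|\sin\theta\|-\langle o,\sin\theta\rangle]\ge\tfrac5{24}\tau\sqrt d.$$

*Proof.* First,
$$\mathbb E\|\sin\theta\|\ge\sqrt d\,\mathbb E|\sin\theta_1|=\sqrt d\,\frac{1-\cos\tau}\tau\ge\tfrac{11}{24}\tau\sqrt d.$$
Next, $\partial_{\theta_c}\mathbb E_\theta o_c=\mathbb E_\theta[o_cS_c]$. Integrating by parts in each coordinate,
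$$\mathbb E\langle o,\sin\theta\rangle=\mathbb E\sum_c(\cos\theta_c-\cos\tau)\,o_c\,\mathbb E_\theta[S_c\mid Z]\le\frac{\tau^2}2\sqrt J\le\frac{\tau\sqrt d}4.\qquad∎$$

**Lemma D.2.** *Suppose the records are independent, each with a law of the form $P_u$, and $\delta\le\epsilon^2/d$.*

*(a) If $\Sigma$ is the sum of the scores of any $k$ records, then $\mathbb E\|\mathbb E[\Sigma\mid Z]\|^2\le5\epsilon^2k^2$.*

*(b) The mutual information satisfies $I(\mathbf X;Z)\le7\epsilon^2nN$.*

*Proof.* (a) Put $V(Z)=\mathbb E[\Sigma\mid Z]$ and $J_0=\mathbb E\|V\|^2$. If $\zeta_j$ is the score of record $j$, then $J_0=\sum_j\mathbb E\langle\zeta_j,V(Z)\rangle$.

Fix $j$, and let $Z'$ be a transcript obtained after replacing record $j$ by an independent copy. Set $A=\langle\zeta_j,V(Z)\rangle$ and $A'=\langle\zeta_j,V(Z')\rangle$. Both are bounded by $kd$ in absolute value. Conditioning on the two data sets and applying privacy,
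$$\mathbb EA_+\le e^\epsilon\,\mathbb EA'_++\delta kd,\qquad\mathbb EA_-\ge e^{-\epsilon}\,\mathbb EA'_--\delta kd.$$
The score $\zeta_j$ is centered, is independent of $Z'$, and has covariance at most $\mathbf I_d$. Hence $\mathbb EA'_+=\mathbb EA'_-\le\sqrt{J_0}/2$. Summing over $j$,
$$J_0\le k\sinh(\epsilon)\sqrt{J_0}+2\delta k^2d\le1.2\,\epsilon k\sqrt{J_0}+2\epsilon^2k^2.$$
Solving this quadratic inequality gives (a).

(b) By the chain rule, it suffices to prove $I(x;Z)\le7\epsilon^2$ for one record $x$, with any values of the earlier records fixed. The joint law of $(x,Z)$ and the product $Q$ of its marginals are $(\epsilon,\delta)$-indistinguishable. Their density ratio $R$ is at most $4^d$, since every value of $x$ has probability at least $4^{-d}$.

Let $\psi(t)=t\ln t-t+1$. Using $\psi(t)\le(t-1)^2$ and $\psi'(t)=\ln t$, we get for $0\le t\le4^d$ that
$$\psi(t)\le3\epsilon^2+2(e^{-\epsilon}-t)_++2d\,(t-e^\epsilon)_+.$$
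At $t=R$, each positive part has $Q$-expectation at most $\delta$. Therefore
$$I(x;Z)=\mathbb E_Q\psi(R)\le3\epsilon^2+2\delta+2d\delta\le7\epsilon^2.\qquad∎$$

**Lemma D.3.** *Fix $\theta$. Let $(Y_i,\gamma)=(X_i,n)$ in the i.i.d. model, and $(Y_i,\gamma)=(U_i,\omega^{-2})$ in the offset model. Then*
$$J(\theta)\le2\gamma\big(I(Y_1,\dots,Y_N;Z)+m\ln N\big).$$

*Proof.* In both models, $S=\sum_iS_i(Y_i)$, where $S_i$ is centered and $\mathbb Ee^{\langle a,S_i\rangle}\le e^{\gamma\|a\|^2/2}$ for all $a$. Put $M_i=\mathbb E[S_i\mid Z^+]$. By Lemma B.1, for $i\ne j$,
$$\mathbb E\langle M_i,M_j\rangle=\mathbb E\langle S_i,S_j\rangle=0.$$
Jensen's inequality then gives $J(\theta)\le\sum_i\mathbb E\|M_i\|^2$.

By the Donsker–Varadhan inequality, for every $a$,
$$\langle a,M_i\rangle\le\mathrm{KL}(P_{Y_i\mid Z^+}\,\|\,P_{Y_i})+\gamma\|a\|^2/2.$$
Taking $a=M_i/\gamma$ gives $\mathbb E\|M_i\|^2\le2\gamma I(Y_i;Z^+)$. Since the $Y_i$ are independent,
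$$\sum_iI(Y_i;Z^+)\le I(Y;Z^+)\le I(Y;Z)+H(Z^+\mid Z).$$
The transcript determines the number of anonymous messages, and each has $N$ possible senders. So the conditional entropy $H(Z^+\mid Z)$ is at most $m\ln N$. ∎

### D.2 Proof of Theorem 2.2

Use the i.i.d. model. There are three bounds on $J(\theta)$:

- $J(\theta)\le\mathbb E\|S\|^2\le nNd$.
- $J(\theta)\le5\epsilon^2n^2N^2$, by Lemma D.2(a).
- $J(\theta)\le14\epsilon^2n^2N+2nm\ln N$, by Lemmas D.2(b) and D.3.

Let $J$ be their minimum. Since $\mu=\frac12\sin\theta$, Lemma D.1 and (9) give excess risk at least $5\tau/96$ for some $\theta$. This is the claimed bound. ∎

### D.3 Proof of Theorem 3.2

Use the offset model, with
$$\Lambda=1+\sqrt{2\ln(10^4N)},\qquad\omega=\min\Big\{\frac\upsilon\Lambda,\ 10^{-3},\ \frac{10^{-3}\sqrt d}{\epsilon n}\Big\}.$$

**Step 1: Information about the offsets.** Fix $\theta$. There are finitely many data sets, so the transcript has a density $p(z\mid u)$ given $U=u$, with respect to a common measure. This density is smooth in $u$, and positive for almost every $z$.

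The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that, for smooth positive $g$,
$$\mathbb E[g\ln g]-\mathbb Eg\,\ln\mathbb Eg\le\frac{\omega^2}2\,\mathbb E\frac{\|\nabla g\|^2}g,$$
where the expectations are over $U$. Apply it to $g=p(z\mid\cdot)$ and integrate over $z$ to get
$$I(U;Z)\le\frac{\omega^2}2\sum_i\mathbb E\|\nabla_{u_i}\ln p(Z\mid U)\|^2.$$
Given $U$, the $i$-th gradient is the conditional expectation, given $Z$, of the sum of silo $i$'s $n$ record scores. By Lemma D.2(a), each summand is at most $5\epsilon^2n^2$. Lemma D.3 now gives
$$J(\theta)\le J:=5\epsilon^2n^2N+2m\ln N/\omega^2.$$

The choice of $\omega$ and the hypothesis $m\ln N\le10^{-5}dN$ imply
$$J\lesssim\epsilon^2n^2N+m\ln^2N/\upsilon^2,\qquad\omega^2J\le dN/6400.\tag{10}$$

**Step 2: Average risk.** Take $\tau$ and random $\theta$ as in Lemma D.1. By (10) and $\omega\le10^{-3}$, we have $\omega/\sqrt N\le\tau/40$.

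The mean $\mu=\frac1{2N}\sum_i\sin U_i$ satisfies
$$\mathbb E[\mu\mid\theta]=\tfrac12e^{-\omega^2/2}\sin\theta,\qquad\mathbb E\|\mu-\mathbb E[\mu\mid\theta]\|^2\le\frac{\omega^2d}{4N}.$$
The numerator of (9) is $2$-Lipschitz in $\mu$. Therefore
$$\mathbb E[\|\mu\|-\langle o,\mu\rangle]\ge\tfrac5{48}e^{-\omega^2/2}\tau\sqrt d-\omega\sqrt{d/N}\ge\big(\tfrac1{10}-\tfrac1{40}\big)\tau\sqrt d.$$

**Step 3: Enforcing the heterogeneity bound.** By Gaussian concentration, all $\|U_i-\theta\|\le\omega\Lambda\sqrt d$ except with probability $10^{-4}$. When this holds, the silo means are within $\omega\Lambda\sqrt d\le\upsilon\sqrt d$ of each other, so Assumption 1.2 is satisfied.

Since $\mathbb E\|\mu\|^2\le\tau^2d$, the Cauchy–Schwarz inequality shows that the exceptional event contributes at most $\tau\sqrt d/50$ to the expectation in Step 2. At least $\tau\sqrt d/20$ remains. By (9), some admissible value of $U$ has excess risk at least $\tau/40$. Together with (10), this proves the theorem. ∎

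## E Remaining Proofs for Section 3

**Proof of Corollary 3.3.** For the upper bound, run the better of Algorithm 2 and (1). Under the first hypothesis, $\sqrt{h/N}\le\sqrt{hd/m}$. Under the second, $\sqrt{h/N}\lesssim\alpha_c$. In either case the middle term of Theorem 3.1 is absorbed, and
$$\min\Big\{\frac d{\epsilon^2n^2N},\frac{hd}m\Big\}\le\frac{2d}{\epsilon^2n^2N+m/h}.$$

For the lower bound, note that i.i.d. instances satisfy Assumption 1.2 for every $\upsilon$. If $m\le10^{-5}dN/\ln N$, combine Theorems 2.2 and 3.2, using $\min\{n,\upsilon^{-2}\}\le2/h$. Otherwise the second hypothesis holds, and $\sqrt{hd/m}\lesssim\alpha_c\sqrt{\ln N}$. Theorem 2.2 alone then suffices. ∎

**Proof of Proposition 3.4.** We may assume $\epsilon nN\ge1$. We use the split-and-mix protocol (Ishai et al., 2006; Balle et al., 2020). It sums $N$ inputs modulo $Q$ using $\mathcal O(\ln(NQ/\delta'))$ anonymous messages per party. Inputs with the same sum produce transcripts within total variation distance $\delta'$.

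Each silo rounds the sum of its records to the grid $(N\sqrt d)^{-1}\mathbb Z^d$. The total of these vectors has rounding error at most $1/2$ and sensitivity at most $3$. Silo $1$ also adds a sample of $\mathcal N(0,C\ell\epsilon^{-2}\mathbf I_d)$, rounded to the grid. The resulting total is a rounding of the Gaussian mechanism, so it is $(\epsilon,\delta/2)$-DP.

Sum each coordinate by split-and-mix with $\delta'=\delta/(8d)$. A modulus $Q$ polynomial in $n,N,d,\ell$ makes the probability of wraparound at most $1/(nN)$. This uses $\mathcal O(dN\ell)$ messages. The transcript is within total variation distance $\delta/8$ of a post-processing of the total, so it is $(\epsilon,\delta)$-DP.

Dividing the total by $nN$ estimates the population mean with expected error $\mathcal O(\alpha_c\sqrt\ell)$. Minimizing the estimated linear loss over $\mathcal W$ gives excess risk at most this error. ∎
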